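\documentclass[a4paper,12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,enumitem,url}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\EL}{\ensuremath{\mathcal{EL}}}
\newcommand{\ELbot}{\ensuremath{\mathcal{EL}_\bot}}
\newcommand{\ELI}{\ensuremath{\mathcal{ELI}}}
\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\ALCI}{\ensuremath{\mathcal{ALCI}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\Aut}{\mathfrak{A}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\mathsf{#1}}
\newcommand{\qcom}{q_{\mathit{com}}}
\newcommand{\qdif}{q_{\mathit{diff}}}
\newcommand{\Halt}{\mathrm{Halt}}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\sg}{\mathrm{sg}}
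\newcommand{\tp}{\mathrm{tp}}

\title{Same Answer, Same Reason?\\ A Rice Theorem for Uniform Contrastive ABox Explanations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A contrastive ABox explanation shows why $a$ belongs to a concept $C$ while $b$ does not, using one pattern that $a$ matches and $b$ partly matches. We consider \emph{uniform} explanations, whose pattern itself entails $C$, and ask for which ontologies they are more selective than abduction. The two coincide exactly if any two instances of $C$ have a common reason. We show that this is decidable for \ELbot. It is undecidable for \ELI, even with one fixed TBox and data over a single role name, and for \ALC{} with unrestricted data. For these two logics, every non-trivial hereditary property of the relation ``have a common reason'' is undecidable. Our construction also shows that multiplicativity of finite digraphs is undecidable, even for acyclic digraphs with tree duality. Finally, if the evidence may contain existentially quantified variables, then difference-minimality of uniform explanations is undecidable for a fixed \ELI{} TBox.
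\end{abstract}

\section{Introduction}

Description logic (DL) reasoning offers two established kinds of explanation. Justifications account for entailments that hold, and abductive hypotheses for those that are missing. Following Lipton~\cite{Lipton}, Koopmann, Mahmood, Ngonga Ngomo and Tiwari~\cite{KMNT} combined the two into \emph{contrastive explanations} (CEs). Given a \emph{fact} $C(a)$ and a missing \emph{foil} $C(b)$, a CE states what $b$ lacks in order to be a $C$ \emph{for the same reason} as $a$. Mahmood et al.~\cite{MSNT} study an alternative definition that compares justifications.

Whether the words ``for the same reason'' have any effect depends on the ontology. Suppose a grant is open to academic descendants of fellows:
\[
 \exists\nm{advisor}.\nm{Fellow}\sqsubseteq\nm{Eligible},\qquad
 \exists\nm{advisor}.\nm{Eligible}\sqsubseteq\nm{Eligible}.
\]
The data never mentions $\nm{Eligible}$. It says that Carla was advised by a fellow, that Dan was advised by Fay, and that Fay was advised by Gus. Abduction offers both $\nm{Fellow}(\nm{fay})$ and $\nm{Fellow}(\nm{gus})$ as the missing piece for Dan. Only the first would make him eligible in the way Carla is, so the contrast rules out the second. Now replace advising by coauthorship:
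\[
 \exists\nm{wrote}.\exists\nm{wrote}^-.\nm{Fellow}\sqsubseteq\nm{Eligible},\qquad
 \exists\nm{wrote}.\exists\nm{wrote}^-.\nm{Eligible}\sqsubseteq\nm{Eligible}.
\]
Authors are their own coauthors, so a chain of coauthors can be stretched to any greater length. Any two eligible people therefore match a common chain. Whatever the data, comparing Dan with Carla now rules out nothing, and contrastive explanation \emph{collapses} to abduction.

One would like to recognise this from the ontology. It tells us whether CEs add anything, and whether we can skip comparing the two individuals by a direct product, whose size burdens the prototype of~\cite{KMNT}. There is reason for optimism, since containment and first-order rewritability of instance queries are decidable even for \ALC~\cite{BCLW}. We show that the question is nevertheless undecidable, and so is a whole class of related ones.

Direct products have been a source of undecidability in DLs before, in concept learning~\cite{FJLPW} and in query inseparability~\cite{BLRWZ}. There, the factors are models of given knowledge bases. Here they range over all finite data, including the products themselves, and this self-reference is the main obstacle. It also arises in graph theory. A digraph $K$ is \emph{multiplicative} if $D\times D'\to K$ implies $D\to K$ or $D'\to K$ for all finite digraphs $D,D'$. The notion grew out of Hedetniemi's conjecture, refuted by Shitov~\cite{Shitov}. Multiplicative digraphs have been studied since~\cite{NP,HHMN}, and they are classified within special families such as oriented cycles~\cite{HZZ}. A general characterisation is asked for in~\cite[Question~8]{DMSS}; see also~\cite{Zhu}.

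\paragraph{Contributions}
We work with \emph{uniform} CEs, in which the shared pattern itself entails the concept. Table~\ref{tab} gives an overview.
\begin{enumerate}
\item We prove that collapse is equivalent to closure under direct products (Theorem~\ref{thm:collapse}), and that it is decidable for \ELbot{} (Theorem~\ref{thm:el}).
\item Our main result (Theorem~\ref{thm:main}) gives one \ELI{} TBox and a sequence of concepts, each of which either collapses or has reasons that overlap as arbitrary regular languages do. No algorithm tells the two cases apart. The same holds for \ALC, with varying TBoxes and unrestricted data. This yields a Rice theorem for hereditary properties (Theorem~\ref{thm:rice}).
\item We deduce that multiplicative digraphs have no decidable characterisation (Theorem~\ref{thm:digraph}).
\item We formalise the variant with quantified variables that~\cite{KMNT} mentions as future work, and show that its difference-minimality problem is undecidable for a fixed \ELI{} TBox (Theorem~\ref{thm:quant}).
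\end{enumerate}
Two encoding lemmas are proved in the appendix.

\begin{table}[t]
\centering\small
\begin{tabular}{lcc}
\toprule
property of a query & \ELbot & \ELI, \ALC, \ALCI\\
\midrule
uniform CEs collapse to abduction & decidable & $\Pi^0_1$-complete\\
width at most $k$ (for $k\geq1$); finite width & decidable & undecidable\\
any non-trivial hereditary property & not studied & undecidable\\
subquadratic test for common reasons & not studied & undecidable (under SETH)\\
\bottomrule
\end{tabular}
\caption{Deciding how the reasons for a concept overlap.}\label{tab}
\end{table}

\section{Description Logics}

We use standard notions~\cite{BHLS}. \ELI{} concepts are built from $\top$ and concept names using $C\sqcap D$, $\exists r.C$ and $\exists r^-.C$. Without inverse roles we get \EL, and adding $\bot$ to \EL{} gives \ELbot. Adding negation to \EL{} and \ELI{} gives \ALC{} and \ALCI. A TBox $\T$ is a finite set of inclusions $C\sqsubseteq D$. An ABox $\A$ is a finite set of assertions $A(a)$ and $r(a,b)$, with $A$ a concept name and $r$ a role name. A knowledge base (KB) is a pair $\K=\tup{\T,\A}$. We make no unique name assumption. A \emph{signature} $\Sigma$ is a finite set of concept and role names, or the set of all of them, in which case it is \emph{unrestricted}. A $\Sigma$-ABox uses only names from $\Sigma$.

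A \emph{rule TBox} has only inclusions $D\sqsubseteq B$ with $D$ an \ELI{} concept and $B$ a concept name. It entails an \ELI{} concept for an individual iff the concept holds there in the least model, obtained by applying the inclusions to the ABox as rules.

A \emph{pointed ABox} is a pair $(\A,a)$, where $a$ need not occur in $\A$. We write $(\A,a)\to(\B,b)$ if there is a homomorphism, that is, a map on individuals that preserves assertions and sends $a$ to $b$. The \emph{product} $(\A\times\B,(a,b))$ has pairs as individuals, and contains an assertion iff its two projections are in $\A$ and $\B$. A pointed ABox maps to the product iff it maps to both factors. For \ALCI, reinterpreting individuals and taking disjoint unions of models give two facts.
\begin{description}
\item[F1] Let $(\A,a)\to(\B,b)$. If $\B$ is consistent with $\T$, so is $\A$. If $\T,\A\models C(a)$, then $\T,\B\models C(b)$.
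\item[F2] Let $\B$ be consistent with $\T$, and contain neither $a$ nor an individual of $\A$. Adding $\B$ to $\A$ changes neither consistency with $\T$ nor entailment of $C(a)$.
\end{description}

\section{Contrastive Explanations and Common Reasons}

\subsection{Uniform Explanations}

We recall the framework of~\cite{KMNT}. A \emph{contrastive problem} (CP) is a tuple $\tup{\K,C,a,b}$ with $\K\models C(a)$ and $\K\not\models C(b)$. A \emph{pattern} $q(\vec x)$ is an ABox with variables in place of individuals.

\begin{definition}\label{def:ce}
A \emph{CE} for $\tup{\K,C,a,b}$, where $\K=\tup{\T,\A}$, consists of patterns $\qcom(\vec x)$ and $\qdif(\vec x)$ with union $q(\vec x)$, vectors $\vec c,\vec d$ of individuals (the \emph{evidence}), and a set $\mathcal C\subseteq\A$, such that
\begin{enumerate}[label=\textbf{C\arabic*},nosep]
\item $\T,q(\vec c)\models C(a)$ and $\T,q(\vec d)\models C(b)$;
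\item $\K\models q(\vec c)$;
\item $\K\models\qcom(\vec d)$;
\item no proper subset of $q(\vec c)$ entails $C(a)$ with $\T$;
\item $\mathcal C$ is subset-minimal such that $(\A\setminus\mathcal C)\cup q(\vec d)$ is consistent with $\T$.
\end{enumerate}
Its \emph{difference} is $\qdif(\vec d)$. It is \emph{syntactic} if $q(\vec c)\cup\qcom(\vec d)\subseteq\A$. It is \emph{uniform} if
\begin{enumerate}[label=\textbf{C0},nosep]
\item $\T,q(\vec x)\models C(x_0)$ for a variable $x_0$ that $\vec c$ instantiates by $a$ and $\vec d$ by $b$.
\end{enumerate}
\end{definition}

Condition C0 is our addition to the definition, although the implementation in~\cite{KMNT} already tests entailment on the pattern itself. Without C0, every atom could be given its own variables. A justification could then be paired with any consistent set of assertions that entails $C(b)$ and uses the same concept and role names, however differently it is structured.

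\subsection{When Contrast Collapses}

\begin{definition}
A \emph{query} is a triple $Q=\tup{\T,\Sigma,C}$. An \emph{instance} of $Q$ is a pointed $\Sigma$-ABox $(\A,a)$ such that $\tup{\T,\A}$ is consistent and entails $C(a)$. A \emph{common reason} of instances $I_1,\dots,I_k$ is an instance that maps homomorphically to all of them. The \emph{width} of $Q$ is the supremum of the sizes of sets of instances no two of which have a common reason.
\end{definition}

By F1, instances have a common reason iff their product is an instance. We use this throughout.

A \emph{hypothesis} for a CP is a subset-minimal $\Sigma$-ABox $\Hy$ such that $\K\cup\Hy$ is consistent and entails $C(b)$. We say that $Q$ \emph{collapses} if, for every CP $\tup{\tup{\T,\A},C,a,b}$ with a $\Sigma$-ABox $\A$, every hypothesis is the difference of a uniform syntactic CE.

\begin{theorem}\label{thm:collapse}
An \ALCI{} query collapses iff any two of its instances have a common reason. In that case, any finitely many instances have one.
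\end{theorem}
\begin{proof}
Assume that any two instances have a common reason. The last claim follows by induction. Take a CP, a hypothesis $\Hy$, and a minimal $\mathcal J\subseteq\A$ with $\T,\mathcal J\models C(a)$. Let $q$ be the product of the instances $(\mathcal J,a)$ and $(\A\cup\Hy,b)$, read as a pattern with $x_0=(a,b)$. Let $\vec c$ and $\vec d$ be the two projections. Put an atom into $\qcom$ if its second projection lies in $\A$, and into $\qdif$ otherwise.

The product is an instance, which gives C0 and hence C1. As $q(\vec c)\subseteq\mathcal J$, minimality gives $q(\vec c)=\mathcal J$, so C2 and C4 hold. C3 holds by construction, and C5 holds with $\mathcal C=\emptyset$. Finally, $\qdif(\vec d)\subseteq\Hy$ and $\T,\A\cup\qdif(\vec d)\models C(b)$, so $\qdif(\vec d)=\Hy$.

Conversely, let $Q$ collapse, and let $(\A,a)$ and $(\B,b)$ be instances, renamed apart. If $\T\models\top\sqsubseteq C$, the empty ABox is a common reason. Otherwise, $\tup{\tup{\T,\A},C,a,b}$ is a CP by F2. Also by F2, a minimal $\Hy\subseteq\B$ with $\T,\Hy\models C(b)$ is a hypothesis. We thus have a uniform CE with $q(\vec c)\subseteq\A$ and $q(\vec d)\subseteq\A\cup\Hy$. The connected component of $x_0$ in $q$ maps to $(\A,a)$ and to $(\Hy,b)$. By F1 and F2 it is an instance, and hence a common reason.
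\end{proof}

\section{An Undecidable Gap}\label{sec:main}

At the opposite extreme from collapse, reasons overlap as freely as regular languages do.

\begin{definition}
A query \emph{encodes automata} if there is a linear-time map $I$ from nondeterministic finite automata (NFAs) over $\{0,1\}$ to pointed $\Sigma$-ABoxes such that, for all $k\geq1$,
\[
 I(\Aut_1)\times\dots\times I(\Aut_k)\text{ is an instance}\quad\text{iff}\quad L(\Aut_1)\cap\dots\cap L(\Aut_k)\neq\emptyset .
\]
\end{definition}

\begin{theorem}\label{thm:main}
There are a $\Sigma^0_1$-complete set $\Halt\subseteq\mathbb N$, a rule TBox $\T$, a role name $r$, and a computable sequence of \ELI{} concepts $C_n$ such that the query $Q_n=\tup{\T,\{r\},C_n}$
\begin{enumerate}[nosep]
\item collapses if $n\notin\Halt$, and
\item encodes automata if $n\in\Halt$.
\end{enumerate}
The same holds for a computable sequence of \ALC{} queries with unrestricted signature.
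\end{theorem}

The idea is as follows. Every instance contains a walk to an exit, and the walk passes through gates. Each gate displays an alleged halting run of a fixed machine. In a product, the two factors can \emph{take turns}: one waits at its start while the other walks. The waiting factor admits a gate if it can find an error in the displayed run. If the machine does not halt, it always can. If the machine halts, two gates displaying the true run must be passed simultaneously, and we can make them compare further information. Searching for an error in a run is the classical method for universality of one-counter automata~\cite{Ibarra}. Taking turns is what keeps the set of all instances closed under products.

\subsection{Frames}

Fix a finite set of \emph{labels}. A \emph{frame} is a finite undirected graph with a loop at every vertex, whose vertices carry sets of labels. Walks may use the loops. Homomorphisms preserve adjacency and labels. In a product of frames, tuples are adjacent if they are adjacent in every coordinate, and a tuple carries the labels common to all its coordinates.

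Frames can be represented with one role name. Write $\Diamond D$ for $\exists r.\exists r^-.D$, and suppose each label is identified with an \ELI{} concept over $r$ that implies $\exists r.\top$. The frame $\Fr(\A)$ of an $\{r\}$-ABox has as vertices the individuals with an $r$-successor. Two of them are adjacent if they share an $r$-successor, and each carries the labels that it satisfies in $\A$. Thus $\Diamond D$ means ``some neighbour satisfies $D$''.

\begin{lemma}\label{lem:frames}
The concepts for the labels can be chosen such that:
\begin{enumerate}[label=(\alph*),nosep]
\item $\Fr(\A\times\B)=\Fr(\A)\times\Fr(\B)$;
\item from a frame $G$, one can compute in linear time an $\{r\}$-ABox $\A_G$ such that $G$ is a union of components of $\Fr(\A_G)$ and no vertex outside $G$ carries a label.
\end{enumerate}
\end{lemma}

\subsection{Traces and Checkers}

Let $\sg(k)=\nm{zero}$ if $k=0$ and $\sg(k)=\nm{pos}$ otherwise. A two-counter machine has finitely many states, among them distinct states $p_{\mathit{in}}$ and $p_{\mathit{halt}}$. For every state $p\neq p_{\mathit{halt}}$ and pair of signs $z$, it has a transition $\delta(p,z)=(p',e)$ with $e\in\{-1,0,1\}^2$, which never decrements a counter of sign $\nm{zero}$. On input $n$, it starts in $p_{\mathit{in}}$ with counter values $(n_1,n_2)=(n,0)$. Fix such a machine $M$ whose set $\Halt$ of halting inputs is $\Sigma^0_1$-complete~\cite{Minsky}.

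A \emph{step} is a triple $(p,z,i)$ with $p\neq p_{\mathit{halt}}$, $z$ a pair of signs and $i\in\mathbb Z_3^2$. We call $z_j$ its \emph{claim} and $i_j$ its \emph{residue} for counter $j$. A \emph{trace} is a word of steps $(p^1,z^1,i^1)\cdots(p^\ell,z^\ell,i^\ell)$ such that
\[
 p^1=p_{\mathit{in}},\quad \delta(p^t,z^t)=(p^{t+1},e^t),\quad p^{\ell+1}=p_{\mathit{halt}},\quad i^t\equiv e^1+\dots+e^t \pmod 3
\]
for all $t\leq\ell$. The trace is \emph{correct for $n$} if each $z^t$ is the pair of signs of $(n,0)+e^1+\dots+e^{t-1}$. Up to its first wrong claim, a trace follows the run of $M$ on $n$. Hence a correct trace exists iff $n\in\Halt$.

Let $\Gamma$ consist of the steps and the letters $\#,0,1$. The language
\[
 P=\{\#\tau w\mid \tau\text{ is a trace},\ w\in\{0,1\}^*\}
\]
is regular and does not depend on $n$. Our labels are $\nm{Fin}$, $\nm{Free}$, $\nm{Gate}$, $\nm{Root}$, and three \emph{tags} $\sigma^{(1)},\sigma^{(2)},\sigma^{(3)}$ for each $\sigma\in\Gamma$. A vertex is \emph{full} if it carries every label, except possibly $\nm{Root}$. Full vertices in the frames we construct do not carry $\nm{Root}$.

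A walk $v_0,v_1,v_2,v_3$ \emph{reads} $\sigma$ if $v_1,v_2,v_3$ carry $\sigma^{(1)},\sigma^{(2)},\sigma^{(3)}$, respectively. Words are read by concatenating such walks. Let $L(v)$ be the set of words read by walks from $v$ to a vertex carrying $\nm{Fin}$. Then $L(v)=\Gamma^*$ if $v$ is full, and in a product
\begin{equation}\label{eq:lang}
 L(v_1,\dots,v_k)=L(v_1)\cap\dots\cap L(v_k).
\end{equation}

For $N>n$, the \emph{checker} $H_{n,N}$ is the following frame, which is a tree apart from its loops. Its root $h$ carries $\nm{Root}$, $\nm{Free}$ and $\nm{Gate}$. For each counter $j\in\{1,2\}$ it has a path $u_{j,0},\dots,u_{j,N}$, called a \emph{ruler}, where:
\begin{itemize}
\item $u_{j,N}$ is full;
\item for $k<N$, $u_{j,k}$ carries all tags of the steps whose residue for counter $j$ is $k-n_j \bmod 3$;
\item $u_{j,n_j}$ additionally carries all tags of $\#$ and is adjacent to $h$;
\item for $k<N$, $u_{j,k}$ has a further neighbour, its \emph{trap}. The trap carries $\sigma^{(1)}$ for every step $\sigma$ whose claim for counter $j$ differs from $\sg(k)$. It is adjacent to a full vertex of its own.
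\end{itemize}

\begin{lemma}\label{lem:checker}
Let $\tau$ be a trace and $w\in\{0,1\}^*$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $N'\geq N$, then $(H_{n,N'},h)\to(H_{n,N},h)$.
\item If $\tau$ is not correct for $n$, then $\#\tau w\in L(h)$.
\item If $\tau$ is correct for $n$, and all counter values in the run are at most $N-2$, then $\#\tau w\notin L(h)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Send every $u_{j,k}$ with $k\geq N$, together with its trap and the trap's full vertex, to $u_{j,N}$.

(b) Let the first wrong claim be made by the step $\sigma$, and let it concern counter $j$. Read $\#$ by moving to $u_{j,n_j}$ and staying there. Read each step before $\sigma$ by moving to $u_{j,k}$, where $k$ is the value of counter $j$ after that step, and staying there. If we reach $u_{j,N}$, the rest of the word can be read there. Otherwise, we reach $\sigma$ at a vertex $u_{j,k}$ whose trap carries $\sigma^{(1)}$. We pass through the trap and read the rest at its full vertex.

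(c) Reading $\#$ from $h$ must end at $u_{j,n_j}$ for some $j$. Suppose that we are at $u_{j,k}$, where $k$ is the current value of counter $j$, and that the next step $\sigma$ changes this value to $k'$. The claim of $\sigma$ is right, so the trap does not carry $\sigma^{(1)}$. The neighbours of $u_{j,k}$ on the ruler, itself included, are not full and have distinct residues. So we must move to $u_{j,k'}$. For the same reason, and because traps carry only first tags, we must stay there for $\sigma^{(2)}$ and $\sigma^{(3)}$. By induction, reading $\#\tau$ ends at some $u_{j,k}$ with $k\leq N-2$. This vertex does not carry $\nm{Fin}$, and no neighbour carries a tag of $0$ or $1$.
\end{proof}

\subsection{The Query}

Call a vertex $v$ \emph{open} if it carries $\nm{Free}$, or if it carries $\nm{Gate}$ and $L(v)\cap P\neq\emptyset$. An \emph{escape} from $v$ is a walk of open vertices from $v$ to a full vertex.

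\begin{lemma}\label{lem:query}
There are a rule TBox $\T$ and a computable sequence of \ELI{} concepts $C_n$ such that, for every $\{r\}$-ABox $\A$, we have $\T,\A\models C_n(v)$ iff $v$ is a vertex of $\Fr(\A)$ and
\begin{enumerate}[label=(\roman*),nosep]
\item $(H_{n,N},h)\to(\Fr(\A),v)$ for some $N>n$, and
\item there is an escape from $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\nm{Full}$ be the conjunction of all labels other than $\nm{Root}$. Fix an NFA for $P$ with initial state $s_0$. For each final state $s_f$ and each transition $(s,\sigma,s')$, the TBox contains
\[
 \nm{Fin}\sqsubseteq W_{s_f},\qquad
 \Diamond(\sigma^{(1)}\sqcap\Diamond(\sigma^{(2)}\sqcap\Diamond(\sigma^{(3)}\sqcap W_{s'})))\sqsubseteq W_s .
\]
These rules derive $W_{s_0}$ at $v$ iff $L(v)\cap P\neq\emptyset$. Therefore
\[
 \nm{Full}\sqsubseteq\nm{Exit},\qquad
 \nm{Free}\sqcap\Diamond\nm{Exit}\sqsubseteq\nm{Exit},\qquad
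 \nm{Gate}\sqcap W_{s_0}\sqcap\Diamond\nm{Exit}\sqsubseteq\nm{Exit}
\]
derive $\nm{Exit}$ at $v$ iff (ii) holds.

For a counter $j$, a residue $i\in\mathbb Z_3$ and a sign $z$, put $\nm{Cell}(j,i,z)=X\sqcap\Diamond(Y\sqcap\Diamond\nm{Full})$. Here $X$ is the conjunction of all tags of steps with residue $i$ for counter $j$, and $Y$ is the conjunction of the first tags of steps whose claim for counter $j$ differs from $z$. The remaining rules of $\T$ are
\[
 \nm{Full}\sqsubseteq U_{j,i},\qquad \nm{Cell}(j,i,\nm{pos})\sqcap\Diamond U_{j,i+1}\sqsubseteq U_{j,i}.
\]
Only the following concepts depend on $n$:
\begin{align*}
 D_{j,0}&=\nm{Cell}(j,-n_j,\nm{zero}),\\
 D_{j,k}&=\nm{Cell}(j,k-n_j,\nm{pos})\sqcap\Diamond D_{j,k-1}\qquad(1\leq k\leq n_j),\\
 S_j&=\#^{(1)}\sqcap\#^{(2)}\sqcap\#^{(3)}\sqcap D_{j,n_j}\sqcap\Diamond U_{j,1},\\
 C_n&=\nm{Root}\sqcap\nm{Free}\sqcap\nm{Gate}\sqcap\Diamond S_1\sqcap\Diamond S_2\sqcap\nm{Exit}.
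\end{align*}
The concept $D_{j,n_j}$ describes ruler $j$ from position $n_j$ downwards, and the rules for $U_{j,i}$ describe it upwards until a full vertex is met. So $S_j$ holds at $x$ iff, for some $N>n_j$, ruler $j$ with its traps and their full vertices maps to the frame with $u_{j,n_j}\mapsto x$. By the map in Lemma~\ref{lem:checker}(a), we may take the same $N$ for both rulers. The conjuncts of $C_n$ other than $\nm{Exit}$ thus express (i).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{The machine does not halt}
Let $(\A,v)$ and $(\A',v')$ be instances of $Q_n$. By Theorem~\ref{thm:collapse} and Lemmas~\ref{lem:frames}(a) and~\ref{lem:query}, it suffices to verify (i) and (ii) for $(v,v')$ in $\Fr(\A)\times\Fr(\A')$. By Lemma~\ref{lem:checker}(a), a sufficiently long checker maps to both factors, which gives (i).

For (ii), let $v=v_0,\dots,v_k$ and $v'=v'_0,\dots,v'_\ell$ be escapes. Since all vertices have loops, the following is a walk in the product:
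\[
 (v_0,v'_0),\ (v_1,v'_0),\ \dots,\ (v_k,v'_0),\ (v_k,v'_1),\ \dots,\ (v_k,v'_\ell).
\]
By (i), $v'_0$ carries $\nm{Free}$ and $\nm{Gate}$. No trace is correct for $n$, so Lemma~\ref{lem:checker}(b) gives $P\subseteq L(v'_0)$. By~\eqref{eq:lang}, each $(v_t,v'_0)$ is then open, because $v_t$ is. Likewise, each $(v_k,v'_t)$ is open, because $v'_t$ is open and $v_k$ is full. The last vertex is full, so the walk is an escape.

\paragraph{The machine halts}
Let $\tau$ be the correct trace, and fix $N$ as in Lemma~\ref{lem:checker}(c). Given $\Aut$, build an NFA for $\#\tau L(\Aut)$ with a single initial state $g$, and turn it into a frame as follows. Each state becomes a vertex carrying all third tags, and also $\nm{Fin}$ if it is final. Each transition $(s,\sigma,s')$ becomes a path $s,x,x',s'$ with new vertices, where $x$ carries only $\sigma^{(1)}$ and $x'$ only $\sigma^{(2)}$. Reading a letter from a state must follow such a path forwards, so $L(g)=\#\tau L(\Aut)$.

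Add the label $\nm{Gate}$ to $g$, add a disjoint copy of $H_{n,N}$, and join the two by a path
\[
 h,\ f,\ g,\ f',\ o .
\]
The new vertices $f,f'$ carry only $\nm{Free}$, and the new vertex $o$ is full. Since $f$ and $f'$ carry no tags, $L(h)$ and $L(g)$ are unchanged. Call this frame $G(\Aut)$, and let $I(\Aut)=(\A_{G(\Aut)},h)$. For fixed $n$, this takes linear time.

Consider $I(\Aut_1)\times\dots\times I(\Aut_k)$. By Lemma~\ref{lem:frames}, we may evaluate (i) and (ii) in the product of the frames $G(\Aut_i)$, at $(h,\dots,h)$. Condition (i) holds, as the checker maps to every factor. If some $w$ lies in all $L(\Aut_i)$, then $\#\tau w\in L(g,\dots,g)\cap P$. Walking along $h,f,g,f',o$ in all coordinates at once is then an escape.

Conversely, take an escape from $(h,\dots,h)$. In each coordinate, it visits only vertices carrying $\nm{Free}$ or $\nm{Gate}$. Apart from $h,f,g,f',o$, these are the full vertices of the checker, none of which is adjacent to the five. So each coordinate stays on this path and ends in $o$. Consider the first tuple $\vec x$ that has $g$ in some coordinate. All its coordinates lie in $\{h,f,g\}$. As $g$ does not carry $\nm{Free}$, the tuple $\vec x$ carries $\nm{Gate}$, and $L(\vec x)$ contains a word. Hence no coordinate is $f$, and the word has the form $\#\tau w$ with $w\in\{0,1\}^*$. By Lemma~\ref{lem:checker}(c) and~\eqref{eq:lang}, no coordinate is $h$. So $\vec x=(g,\dots,g)$, and $w$ lies in every $L(\Aut_i)$.

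\paragraph{From \ELI{} to \ALC}
Let $\A|_r$ denote the set of $r$-assertions in $\A$. Since $(\A\times\B)|_r=\A|_r\times\B|_r$, the next lemma transfers both cases to \ALC{} and completes the proof.

\begin{lemma}\label{lem:alc}
From $n$, one can compute an \ALC{} query $Q'_n$ with unrestricted signature such that $(\A,a)$ is an instance of $Q'_n$ iff $(\A|_r,a)$ is an instance of $Q_n$.
\end{lemma}

\section{Consequences of the Gap}

\subsection{A Rice Theorem}

We now derive a statement in the spirit of Greibach's theorem for grammars~\cite{Greibach}.

\begin{definition}
A query $Q$ \emph{embeds into} $Q'$ if there is a map $f$ from instances of $Q$ to instances of $Q'$ such that $I_1,\dots,I_k$ have a common reason iff $f(I_1),\dots,f(I_k)$ do. A property of \ALCI{} queries is \emph{hereditary} if it passes from $Q'$ to every $Q$ that embeds into $Q'$. It is \emph{non-trivial} if it fails for some query and holds for some query that has an instance.
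\end{definition}

Examples are collapse, having width at most $k$ for a fixed $k\geq1$, and having finite width. Two more are that ``have a common reason'' is transitive, and that finitely many instances have a common reason whenever each two of them do.

\begin{lemma}\label{lem:universal}
If $Q'$ encodes automata, then every \ALCI{} query $Q$ embeds into $Q'$.
\end{lemma}
\begin{proof}
Enumerate the instances of $Q$ as $I_1,I_2,\dots$. Call a finite set $F$ of indices \emph{good} if it is empty or the $I_i$ with $i\in F$ have a common reason. Singletons are good, and so are subsets of good sets. We construct regular languages $L_1,L_2,\ldots\subseteq\{0,1\}^*$ such that, for all $k$ and $F\subseteq\{1,\dots,k\}$, the regular language
\[
 V^k_F=\{w\mid \{i\leq k\mid w\in L_i\}=F\}
\]
is infinite if $F$ is good, and empty otherwise. This holds for $k=0$. By the pumping lemma, every infinite regular language splits into two infinite regular parts. Let $L_{k+1}$ be the union of one such part of each $V^k_F$ for which $F\cup\{k+1\}$ is good. This preserves the invariant.

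For non-empty $F\subseteq\{1,\dots,k\}$, the language $\bigcap_{i\in F}L_i$ is the union of the $V^k_{F'}$ with $F'\supseteq F$. It is therefore non-empty iff $F$ is good. Map $I_i$ to $I(\Aut_i)$, where $\Aut_i$ accepts $L_i$.
\end{proof}

\begin{theorem}\label{thm:rice}
Every non-trivial hereditary property is undecidable, both for \ELI{} queries with the fixed TBox $\T$ and signature $\{r\}$, and for \ALC{} queries with unrestricted signature. Collapse is $\Pi^0_1$-complete for \ELI, \ALC{} and \ALCI.
\end{theorem}
\begin{proof}
Let the property hold for a query $Q^+$ with an instance, and fail for $Q^-$. If $n\notin\Halt$, a constant map embeds $Q_n$ into $Q^+$, so $Q_n$ has the property. If $n\in\Halt$, then $Q^-$ embeds into $Q_n$ by Lemma~\ref{lem:universal}, so $Q_n$ does not. The same applies to $Q'_n$. Collapse is in $\Pi^0_1$, since we can enumerate pairs of instances and test their products.
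\end{proof}

\subsection{Avoiding the Product}

Testing two instances for a common reason by means of their product builds a structure of quadratic size. We cannot recognise the queries for which a substantially faster test exists.

\begin{corollary}
Assume the Strong Exponential Time Hypothesis (SETH). It is undecidable whether, for a given \ELI{} or \ALC{} query, there are $\varepsilon>0$ and an $O(m^{2-\varepsilon})$-time algorithm that tests two instances of total size $m$ for a common reason.
\end{corollary}
\begin{proof}
If the query collapses, the answer is always yes. If it encodes automata, we use the standard reduction from orthogonal vectors. Let $X,Y\subseteq\{0,1\}^d$ have $\ell$ elements each. There are NFAs of size $O(\ell d)$ for $X$ and for the set of vectors orthogonal to some vector in $Y$. Both languages are non-empty, and they intersect iff $X\times Y$ contains an orthogonal pair. Under SETH, this cannot be decided in time $\ell^{2-\varepsilon}\mathrm{poly}(d)$ for any $\varepsilon>0$~\cite{Williams}. Now apply Theorem~\ref{thm:main}.
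\end{proof}

\subsection{Multiplicative Digraphs}

A digraph $K$ has \emph{tree duality} if, whenever $D\not\to K$, some oriented tree maps to $D$ but not to $K$. Homomorphisms to such a $K$ can be decided by arc consistency~\cite{FV}.

\begin{theorem}\label{thm:digraph}
From $n$, one can compute a finite acyclic digraph $K_n$ with tree duality such that:
\begin{enumerate}[nosep]
\item if $n\notin\Halt$, then $K_n$ is multiplicative;
\item if $n\in\Halt$, then $K_n$ is not homomorphically equivalent to any finite product of multiplicative digraphs.
\end{enumerate}
In particular, multiplicativity of finite digraphs is undecidable.
\end{theorem}
\begin{proof}
Add $C_n\sqsubseteq\nm{Goal}$ to $\T$ and introduce a name for each subconcept. This gives a TBox $\T_n$ with inclusions of the forms
\[
 \top\sqsubseteq B,\qquad B_1\sqcap B_2\sqsubseteq B,\qquad \exists r.B'\sqsubseteq B,\qquad \exists r^-.B'\sqsubseteq B,
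\]
such that $\T_n,\A\models\nm{Goal}(a)$ iff $\T,\A\models C_n(a)$, for all $\{r\}$-ABoxes $\A$. We apply the usual template construction~\cite{FV,BCLW}. The vertices of $K_n$ are the sets of concept names of $\T_n$ that omit $\nm{Goal}$ and are closed under inclusions of the first two forms. There is an arc $(S,S')$ if
\begin{itemize}[nosep]
\item $B'\in S'$ implies $B\in S$, for each $\exists r.B'\sqsubseteq B$ in $\T_n$, and
\item $B'\in S$ implies $B\in S'$, for each $\exists r^-.B'\sqsubseteq B$ in $\T_n$.
\end{itemize}
View a digraph $D$ as an $\{r\}$-ABox. A homomorphism $D\to K_n$ is then the same as an expansion of $D$ to a model of $\T_n$ in which $\nm{Goal}$ is empty. By the least model property,
\begin{equation}\label{eq:dual}
 D\not\to K_n\quad\text{iff}\quad (D,v)\text{ is an instance of }Q_n\text{ for some vertex }v.
\end{equation}
A derivation of $\nm{Goal}$ unravels into an oriented tree, so $K_n$ has tree duality. The query $Q_n$ has an instance, obtained by attaching a full vertex to the root of a checker. So some oriented tree does not map to $K_n$. Every oriented tree maps to every directed cycle, and hence $K_n$ is acyclic.

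If $n\notin\Halt$, products of instances are instances, and $K_n$ is multiplicative by~\eqref{eq:dual}.

Let $n\in\Halt$, and let $D_i$ be the digraph of $I(\Aut_i)$, where $\Aut_i$ accepts only $0^i$. Then $D_i\not\to K_n$. By Lemma~\ref{lem:frames}, the only vertex of $D_i\times D_j$ that carries $\nm{Root}$, and so the only one that could satisfy $C_n$, is $(h,h)$. Hence $D_i\times D_j\to K_n$ for all $i\neq j$. Suppose $K_n$ is equivalent to a product of multiplicative digraphs $F_1,\dots,F_k$. Each $D_i$ fails to map to some $F_t$, so two of them, $D_i$ and $D_j$, fail for the same $t$. Then $D_i\times D_j\not\to F_t$, a contradiction.
\end{proof}

Multiplicativity within the class of undirected graphs is a different notion~\cite{Zhu}, which the theorem does not address.

\section{Decidability for \ELbot}

In \ELbot, information flows only against the direction of roles, so a factor cannot wait. Width is then governed by the depth criterion known from first-order rewritability~\cite{BLW}.

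\begin{theorem}\label{thm:el}
The width of an \ELbot{} query $Q$ is computable. It is the least number of \EL{} concepts over $\Sigma$ whose disjunction defines the instances of $Q$ among the pointed $\Sigma$-ABoxes consistent with $\T$, and it is infinite if there is no such disjunction. In particular, collapse is decidable.
\end{theorem}
\begin{proof}
Names that occur in neither $\T$ nor $C$ are irrelevant, so assume that $\Sigma$ is finite. A \emph{tree} is a pointed $\Sigma$-ABox that is a directed tree rooted at its point; trees correspond to \EL{} concepts. The \emph{type} $\tp(D)$ of a tree consists of the concepts entailed at its root, among $\bot$ and the subconcepts of $\T$ and $C$. We use two standard consequences of the completion algorithm~\cite{BBL,LW}. First, every instance receives a homomorphism from a tree that is an instance. Second, $\tp(D)$ is computable from the concept names at the root and the set of pairs $(s,\tp(D'))$, where $D'$ is the subtree at an $s$-successor of the root.

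Let $D|_k$ be $D$ cut off at depth $k$. Say that $Q$ is \emph{$k$-bounded} if $D|_k$ is an instance whenever the tree $D$ is.

Suppose $Q$ is $k$-bounded for no $k$. Choose tree instances $D_1,D_2,\dots$ such that $D_j|_k$ is not an instance when $k$ is the largest depth of an earlier tree. For $i<j$, the component of the root in $D_i\times D_j$ contains only pairs of equal depth, so it maps to $D_j|_k$. By F1 and F2, the product is not an instance. The width is thus infinite.

Suppose $Q$ is $k$-bounded. Up to homomorphic equivalence, there are finitely many trees of depth at most $k$, and we can list them. Among those that are instances, let $D_1,\dots,D_w$ represent the homomorphism-minimal classes. Every instance receives a homomorphism from some $D_i$, so these $w$ concepts define the instances. A common reason of $D_i$ and $D_j$ would also receive one, forcing $i=j$. So the width is at least $w$. On the other hand, any defining disjunction of $w'$ concepts bounds the width by $w'$, since two instances that satisfy the same disjunct have its tree as a common reason. This proves the characterisation.

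It remains to decide boundedness. Let $R_k=\{(\tp(D),\tp(D|_k))\mid D\text{ a tree}\}$. By the second fact above, $R_0$ is computable, and $R_{k+1}$ arises from $R_k$ by a computable operation that does not depend on $k$. We can therefore compute the sequence until it repeats. The query is $k$-bounded iff $R_k$ has no pair $(t,t')$ with $\bot\notin t$, $C\in t$ and $C\notin t'$.
\end{proof}

\section{Quantified Explanations}

The conclusion of~\cite{KMNT} mentions quantified variables in the evidence, without a definition. We read this as follows. In a \emph{quantified CE}, the vectors $\vec c$ and $\vec d$ may contain variables. These are existentially quantified in C2 and C3, and treated as fresh individuals in the other conditions. Patterns can now refer to anonymous objects, and already a single CP can be undecidable. As in~\cite{FJLPW}, the cause is a product of two universal models.

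\begin{theorem}\label{thm:quant}
There is a fixed \ELI{} TBox for which the following is undecidable: given a CP with this TBox and a uniform CE $E$ for it, is there a uniform quantified CE whose difference is a proper subset of the difference of $E$?
\end{theorem}
\begin{proof}
Use the states of $M$ as concept names. For $j\in\{1,2\}$, $i\in\mathbb Z_3$ and a sign $z$, use concept names $R_{j,i}$ and $Z_{j,z}$, called the \emph{$j$-markers}. Let $\nm{All}_j$ be the conjunction of all $j$-markers. The TBox contains
\begin{gather*}
 G_{j,i}\sqsubseteq R_{j,i}\sqcap Z_{j,\nm{pos}}\sqcap\nm{All}_{3-j}\sqcap\Diamond G_{j,i+1},\\
 S\sqsubseteq p_{\mathit{in}},\qquad p_{\mathit{halt}}\sqsubseteq\nm{Goal},\qquad\Diamond\nm{Goal}\sqsubseteq\nm{Goal},\qquad S\sqcap F\sqsubseteq\nm{Goal},
\end{gather*}
and, for each transition $\delta(p,z)=(p',e)$ and each $i\in\mathbb Z_3^2$,
\[
 \Diamond(p\sqcap Z_{1,z_1}\sqcap Z_{2,z_2}\sqcap R_{1,i_1}\sqcap R_{2,i_2})\sqcap R_{1,i_1+e_1}\sqcap R_{2,i_2+e_2}\sqsubseteq p'.
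\]
Given $n$, the ABox has individuals $v_{j,0},\dots,v_{j,n_j+1}$ for each $j$, where consecutive ones share a new $r$-successor. For $v_{j,k}$ we assert $R_{j,k\bmod3}$, $Z_{j,\sg(k)}$ and all $(3-j)$-markers. For $k=n_j+1$ we also assert $G_{j,k\bmod3}$. Let $a=v_{1,n}$ and $b=v_{2,0}$, and add $S(a)$ and $F(a)$.

The universal model of this KB, obtained by the chase, has two components $X\ni a$ and $Y\ni b$. Each extends its path to infinity, with the same scheme of markers. A conjunctive query is entailed iff it has a match in this model. No state, nor $S$, $F$ or $\nm{Goal}$, holds anywhere in $Y$. So we have a CP for the concept $\nm{Goal}$. Let $E$ be the uniform CE with $\qcom=\emptyset$ and $\qdif=\{S(x_0),F(x_0)\}$.

For $\mathcal D\subsetneq\{S(b),F(b)\}$, consider the infinite ABox $\Pi_{\mathcal D}=X\times(Y\cup\mathcal D)$. Its frame is the grid $\mathbb N^2$ with loops and diagonals, and $(a,b)$ is the point $(n,0)$. The point $(k,\ell)$ carries exactly the markers $R_{1,k\bmod3}$, $Z_{1,\sg(k)}$, $R_{2,\ell\bmod3}$ and $Z_{2,\sg(\ell)}$. The only other concept assertions are those of $\mathcal D$, at $(a,b)$. Thus the axioms for $G_{j,i}$ never apply, and the others act as rules. Since residues identify a unique neighbour, they derive a state $p$ at $(k,\ell)$ iff $S(b)\in\mathcal D$ and the run of $M$ on $n$ visits $(p,k,\ell)$. So $\nm{Goal}$ is derived at $(a,b)$ iff $S(b)\in\mathcal D$ and $n\in\Halt$.

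Suppose a uniform quantified CE has difference $\mathcal D$. By C2 and C3, the component of $x_0$ in its pattern maps to $(X,a)$ and to $(Y\cup\mathcal D,b)$, and hence to $\Pi_{\mathcal D}$. By C0, we get $n\in\Halt$.

Conversely, let $n\in\Halt$. Take a minimal finite $q\subseteq\Pi_{\{S(b)\}}$ that entails $\nm{Goal}$ at $x_0=(a,b)$. Put $\qdif=\{S(x_0)\}$ and $\qcom=q\setminus\qdif$. Instantiate $x_0$ by $a$ in $\vec c$ and by $b$ in $\vec d$, and keep all other variables as distinct quantified variables. Then C0, C1 and C4 hold by the choice of $q$, the two projections witness C2 and C3, and C5 holds with $\mathcal C=\emptyset$. The difference is $\{S(b)\}$.
\end{proof}

\section{Conclusion and Future Work}

Whether uniform contrastive explanations add anything to abduction can be decided for \ELbot, but not for \ELI{} or \ALC. For these two logics, no non-trivial hereditary property of common reasons is decidable, so tools that exploit such properties must rely on sufficient conditions. The same construction rules out a decidable characterisation of multiplicative digraphs.

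We have not determined the exact complexity of collapse for \ELbot, or which other hereditary properties are decidable there. For quantified CEs, the case of \ALC{} without inverse roles remains to be settled.

\appendix
\section{Omitted Proof Details}

\begin{proof}[Proof of Lemma~\ref{lem:frames}]
We encode labels by oriented paths, as in~\cite{FV,BDJN}. Number the labels $1,\dots,m$. For a label $\lambda$, consider the word
\[
 w_\lambda={\downarrow}\,b_1\cdots b_m\,{\downarrow},\qquad\text{where } b_\lambda={\downarrow}\ \text{ and }\ b_i={\downarrow\uparrow\downarrow}\ \text{ for } i\neq\lambda .
\]
Read $\downarrow$ as $r^-$ and $\uparrow$ as $r$. If $w_\lambda=R_1\cdots R_\ell$, identify $\lambda$ with the concept $\exists r.\top\sqcap\exists R_1.\cdots\exists R_\ell.\top$. An \ELI{} concept holds at a pair in a product iff it holds in both coordinates. This gives (a).

For (b), let the \emph{depth} of a prefix of $w_\lambda$ be its number of $\downarrow$ minus its number of $\uparrow$. Non-empty prefixes have depths between $1$ and $m+2$, and the whole word has depth $m+2$. There is exactly one occurrence of $\downarrow\downarrow\downarrow$, leading from depth $\lambda-1$ to depth $\lambda+2$, and there is none of $\uparrow\uparrow$.

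The ABox $\A_G$ contains the vertices of $G$, at depth $0$. For each edge or loop, it contains a new individual at depth $-1$ that is an $r$-successor of its ends. For each label $\mu$ of a vertex $v$, it contains a new path of shape $w_\mu$ starting at $v$. Every $r$-assertion lowers the depth by one. So adjacent vertices of $\Fr(\A_G)$ have equal depth, and adjacency at depth $0$ is that of $G$.

Suppose the concept for $\lambda$ holds at $x$. Then $x$ has an $r$-successor, so its depth is at least $0$. The walk for $w_\lambda$ ends $m+2$ levels deeper, so $x$ has depth exactly $0$. The walk never returns to depth $0$, and hence stays on one path $w_\mu$ attached to $x$. It makes three consecutive downward moves from depth $\lambda-1$, which that path allows only if $\mu=\lambda$. So $x$ is a vertex of $G$ with label $\lambda$. The converse is immediate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:alc}]
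We adapt the technique of~\cite{BCLW} for removing signature restrictions. Take the normalised TBox $\T_n$ defined at the start of the proof of Theorem~\ref{thm:digraph}. Rewrite each $\exists r^-.B'\sqsubseteq B$ as the equivalent $B'\sqsubseteq\forall r.B$. Then replace each concept name $B$ by $\forall s_B.B$, where $s_B$ is a new role name. This gives an \ALC{} TBox $\T'_n$. Let $Q'_n$ consist of $\T'_n$, the unrestricted signature, and the concept $\forall s_{\nm{Goal}}.\nm{Goal}$.

A model of $\T'_n$ and $\A$ becomes a model of $\T_n$ and $\A|_r$ if we reinterpret each $B$ as $\forall s_B.B$. So if $(\A|_r,a)$ is an instance of $Q_n$, then $\T'_n$ and $\A$ entail $(\forall s_{\nm{Goal}}.\nm{Goal})(a)$.

Now let $\Delta$ consist of $a$, the individuals of $\A$, and a new element $d$. Let $\mathcal I$ be the least model of $\T_n$ and $\A|_r$ on $\Delta$. Define $\mathcal J$ on $\Delta$ by interpreting every concept name as $\Delta\setminus\{d\}$ and every role name as asserted in $\A$, and then adding $(x,d)$ to $s_B^{\mathcal J}$ for all $x\notin B^{\mathcal I}$. Then $(\forall s_B.B)^{\mathcal J}=B^{\mathcal I}$ for every concept name $B$ of $\T_n$, so $\mathcal J$ is a model of $\T'_n$ and $\A$. Thus $\A$ is consistent with $\T'_n$. If $(\A|_r,a)$ is not an instance of $Q_n$, then $a\notin\nm{Goal}^{\mathcal I}$, and $\mathcal J$ shows that $(\A,a)$ is not an instance of $Q'_n$.
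\end{proof}

\end{document}
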